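\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}[subsubsection]{Theorem}
\newtheorem{Pro}[subsubsection]{Proposition}
\newtheorem{Le}[subsubsection]{Lemma}
\newtheorem{Cor}[subsubsection]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\RP}{\textup{\textsf{(RP)}}}
\newcommand{\MK}{\textup{\textsf{(MK)}}}
\newcommand{\ERG}[1]{\textup{\textsf{(ERG$_{#1}$)}}}
\newcommand{\dem}{\noindent\textbf{Proof: }}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Cramér's theorem\\ for reflection positive fields}
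\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Cramér's theorem for stationary fields $\sigma$ indexed by $\Z^d$, with values in a separable Fréchet space, which are reflection positive through bonds in each coordinate direction. The empirical means over cubes satisfy a weak large deviations principle, with no moment, mixing or decoupling assumption. If $\sigma$ is also ergodic under the translation by two steps along one axis, the entropy is concave and $s=-p^*$. If this holds along every axis, the means over disjoint macroscopic regions are independent on the exponential scale in two cases: when the regions are symmetric in $d-1$ of the coordinates, and when $\sigma$ is a symmetric cell function of a reflection invariant field which is Markov across the coordinate hyperplanes. The main step is that, in these two cases, the chessboard estimate is sharp for slowly varying patterns.
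\end{abstract}

\section{Introduction}

For i.i.d.\ random vectors, the subadditive method \cite{Lan73,BaZ79} gives a weak large deviations principle (LDP) for the empirical means, and identifies the entropy $s$ with $-p^*$, where $p$ is the pressure. No moment is needed. Pfister \cite{Pfi02} carried the method over to asymptotically decoupled fields, and Cerf and Petit \cite{CeP11} obtained the weak LDP and $s=-p^*$ for unbounded fields by adding local control and local convex tension. All three hypotheses bound conditional probabilities from below, uniformly in the conditioning. They already fail for the Gaussian free field, and they are hard to check for marginals of Gibbs measures or for quantum states at low temperature. Ordinary mixing cannot replace them, since there are Doeblin chains without an LDP \cite{BJV91,BrD96}.

\medskip

We show that one structural property of many such fields, \emph{reflection positivity}, makes these hypotheses unnecessary. It implies the weak LDP on its own. Together with ergodicity under a double step along one axis, it implies $s=-p^*$ and the nonasymptotic upper bound for convex sets, of which only a weakened form remains in \cite{CeP11}. With the same ergodicity along every axis, decoupling becomes a conclusion: the costs of deviations in disjoint macroscopic regions add up. We prove this for regions symmetric in $d-1$ coordinates, which is no restriction if $d=1$, and without symmetry under a Markov property. No rate of mixing is assumed.

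\medskip

The tools of Section \ref{stools} are classical. They are the Hilbert space of Osterwalder and Schrader \cite{OsS73}, the chessboard estimate \cite{FrS77,FILS78,Bis09}, and the monotonicity in the volume which has been used to construct the pressure since Guerra \cite{Gue72}. The weak LDP follows from them quickly. The difficulty is concavity, for reflections only copy one behaviour of the field, and we have to place different behaviours side by side. This is done by three lemmas on products of self-adjoint operators. The closest earlier results known to us concern Markov processes in dimension one \cite{dAN98,JaK08}, exchangeable sequences \cite{DiZ92}, and the magnetization of FKG measures \cite{LeS88}.

\medskip

Our setting contains the i.i.d.\ case in separable Fréchet spaces, but not all the fields of \cite{CeP11}. Examples in Section \ref{scompl} show that ergodicity under the whole group $\Z^d$ does not give concavity, and that observables which are odd under a reflection may have no LDP.

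\section{Setting}

\subsection{Configuration space}

Let $d\ge1$, let $e_1,\dots,e_d$ be the canonical basis of $\Z^d$, and put $\Lambda(n)=[0,n)^d\cap\Z^d$. A \emph{field} is a family $\sigma=(\sigma(z))_{z\in\Z^d}$ of random variables with values in a measurable space. All fields are assumed \emph{stationary}. A measurable function of a field is \emph{local} if it depends on finitely many sites.

Let $X$ be a real separable Fréchet space with its Borel $\sigma$-field, for instance a separable Banach space or $\R^{\mathbb N}$, and let $X^*$ be its dual. For an $X$-valued field and a finite nonempty $S\subset\Z^d$, put
$$
\m_S=\frac1{|S|}\sum_{z\in S}\sigma(z).
$$
We write $\mathcal K$ for the family of nonempty compact convex symmetric subsets of $X$. Every probability on $X$ is tight. The closed convex hull of a compact set is compact, and lies in every open convex set which contains that compact set. In particular there is an increasing sequence in $\mathcal K$ whose union contains $\sigma(0)$ almost surely.

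\subsection{Reflection positivity}

Let $\theta_i:\Z^d\to\Z^d$ change $z_i$ into $-1-z_i$ and fix the other coordinates. A field $\sigma$ is \emph{reflection positive} (through bonds) if:

\medskip

\RP{} for each $i$, the field $\sigma\circ\theta_i$ has the law of $\sigma$, and
$$
\EE\big(F(\sigma\circ\theta_i)\,F(\sigma)\big)\ge0
$$
for every bounded real local function $F$ of the sites $z$ with $z_i\ge0$.

\medskip

This property passes to $(f(\sigma(z)))_z$ for any measurable $f$, to mixtures and, on Polish spaces, to weak limits. We call $\sigma$ a \emph{symmetric cell function} of a field $\phi$ if
$$
\sigma(z)=h\big((\phi(z+y))_{y\in\{0,1\}^d}\big),
$$
where $h$ is measurable and invariant under each of the maps $y_i\mapsto1-y_i$. Reflecting $\phi$ by $z_i\mapsto-z_i$ then changes $\sigma$ into $\sigma\circ\theta_i$. So \RP{} also covers the symmetric cell functions of fields which are reflection positive through sites.

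\subsection{Ergodicity and Markov property}

Some statements use the following further hypotheses.

\medskip

\ERG{i} The field $\sigma$ is ergodic under the translation by $2e_i$.

\medskip

\MK{} The field $\sigma$ is a symmetric cell function of a field $\phi$ with values in a Polish space such that, for each $i$, the law of $\phi$ is invariant under $z_i\mapsto-z_i$ and the slices $(\phi|_{\{z_i=k\}})_{k\in\Z}$ form a Markov chain.

\medskip

Hypothesis \MK{} implies \RP. Indeed, given the slice $\{z_i=0\}$, the two halves of $\phi$ are independent and their laws are mirror images. It allows unbounded spins and hard constraints.

\section{Cramér's theory for reflection positive fields}

From now on $\sigma$ is an $X$-valued field and $\mu_n$ is the law of $\m_{\Lambda(n)}$.

\subsection{Entropy and pressure}

The \emph{entropy} and the \emph{upper entropy} are
$$
s(x)=\inf_{C\ni x}\liminf_{n\to\infty}\frac1{n^d}\log\mu_n(C),\qquad
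\overline s(x)=\inf_{C\ni x}\limsup_{n\to\infty}\frac1{n^d}\log\mu_n(C),
$$
where $C$ runs over the open convex sets. Both are upper semicontinuous. For every open set $O$ we have $\liminf n^{-d}\log\mu_n(O)\ge\sup_Os$. The sequence $(\mu_n)$ satisfies a \emph{weak LDP} if $\limsup n^{-d}\log\mu_n(K)\le\sup_Ks$ for every compact set $K$, and a \emph{full LDP} if this holds for every closed set. The \emph{pressure} is
$$
p(\lambda)=\limsup_{n\to\infty}\frac1{n^d}\log\int e^{n^d\langle\lambda|x\rangle}\,d\mu_n(x),\qquad\lambda\in X^*.
$$
For any field, any compact set $K$ and any $\lambda\in X^*$, covering $K$ by finitely many small open convex sets gives the standard bound
\begin{equation}\label{varadhan}
\limsup_{n\to\infty}\frac1{n^d}\log\int_Ke^{n^d\langle\lambda|x\rangle}\,d\mu_n(x)\le\sup_{x\in K}\big(\langle\lambda|x\rangle+\overline s(x)\big).
\end{equation}
Hence the weak LDP holds as soon as $s=\overline s$.

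\subsection{Statement of the main results}

\begin{Th}[Cramér's theorem]\label{thA}
Let $\sigma$ be an $X$-valued field satisfying \RP. Then\\
$\bullet$ $(\mu_n)$ satisfies a weak LDP and, for every open convex set $C$,
$$
\lim_{n\to\infty}\frac1{n^d}\log\mu_n(C)=\sup_{n\ge1}\frac1{n^d}\log\mu_n(C)=\sup_Cs\,;
$$
$\bullet$ for every $\lambda\in X^*$, the upper limit defining $p(\lambda)$ is a limit, and
$$
p(\lambda)=\sup_{x\in X}\big(\langle\lambda|x\rangle+s(x)\big)\,;
$$
$\bullet$ if moreover \ERG{i} holds for at least one $i$, then $s$ is concave and
$$
\forall x\in X\qquad s(x)=\inf_{\lambda\in X^*}\big(p(\lambda)-\langle\lambda|x\rangle\big).
$$
In that case, for all disjoint finite nonempty sets $S_1,\dots,S_q\subset\Z^d$ and all convex sets $C_1,\dots,C_q$, each open or closed,
\begin{equation}\label{convexbound}
\PP\big(\forall k\quad\m_{S_k}\in C_k\big)\le\exp\Big(\sum_{k=1}^q|S_k|\sup_{C_k}s\Big).
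\end{equation}
\end{Th}

The next theorem says when \eqref{convexbound} is sharp. A \emph{region} is a nonempty bounded open set $V\subset\R^d$ whose boundary has Lebesgue measure zero. We write $|V|$ for its volume and $V(n)=nV\cap\Z^d$. Disjoint regions may share a part of their boundaries.

\begin{Th}[Decoupling]\label{thB}
Let $\sigma$ be an $X$-valued field satisfying \RP{} and \ERG{i} for every $i$. Let $V_1,\dots,V_q$ be disjoint regions. Assume that\\
\textup{(a)} each $V_k$ is invariant under $u_i\mapsto-u_i$ for $2\le i\le d$, or that\\
\textup{(b)} $\sigma$ satisfies \MK.\\
Then, for all open convex sets $C_1,\dots,C_q$,
$$
\lim_{n\to\infty}\frac1{n^d}\log\PP\big(\forall k\quad\m_{V_k(n)}\in C_k\big)=\sum_{k=1}^q|V_k|\sup_{C_k}s.
$$
\end{Th}

For a field $\omega$ with values in a compact metric space $E$, define the \emph{symmetrized empirical field}
$$
R_n=\frac1{2^dn^d}\sum_{z\in\Lambda(n)}\ \sum_{\iota\in\{-1,1\}^d}\delta_{(\omega(z+\iota y))_{y\in\Z^d}},\qquad\iota y=(\iota_1y_1,\dots,\iota_dy_d).
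$$

\begin{Cor}[Level 3]\label{corC}
If $\omega$ satisfies \RP, then $(R_n)$ satisfies a full LDP at speed $n^d$ in the space of probabilities on $E^{\Z^d}$ with the weak topology. If \ERG{i} also holds for some $i$, the rate function is convex.
\end{Cor}

\subsection{Examples of applications}

\textbf{Spin systems.} Consider spins $\phi(z)\in\R^k$ with an arbitrary single-spin law and a ferromagnetic nearest-neighbour interaction, or one of the long-range reflection positive interactions of \cite{FILS78,Bis09}. Every weak limit of the Gibbs measures on even tori satisfies \RP. Theorem \ref{thA} applies to $\sigma(z)=f(\phi(z))$ for every Borel map $f:\R^k\to X$, at every temperature, and $s=-p^*$ if the limit is mixing.

The massless Gaussian free field in $d\ge3$ is also reflection positive and mixing. It is not locally controlled in the sense of \cite{CeP11}, because the conditional mean of $\phi(0)$ is unbounded. It is not decoupled from below either, because $\PP(\phi(0)>t,\ \phi(z)<-t)=o(\PP(\phi(0)>t)^2)$ as $t\to\infty$, for every $z$.

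\medskip

\noindent\textbf{Layers.} The plus state of the nearest-neighbour Ising model on $\Z^{d'}$ is reflection positive and mixing, and it has the global Markov property \cite{Fol80}. Its restriction to $\Z^d\times\{0\}$ may fail to be a Gibbs measure \cite{Sch89}. For a line in the plane at low temperature, it is known to be a $g$-measure \cite{vES21}. For all $d<d'$ and all temperatures, Corollary \ref{corC} applies to this restriction and gives a convex rate function. Its symmetric cell functions satisfy \MK, with $\phi(z)$ the family of all spins lying above $z$.

\medskip

\noindent\textbf{Quantum antiferromagnets.} In the Heisenberg antiferromagnet on an even torus, measure the operators $(-1)^{z_1+\dots+z_d}S^3_z$. By the reflection positivity proved in \cite{DLS78}, every infinite-volume limit of the field of outcomes satisfies \RP. In each such limit the staggered magnetization therefore satisfies a full LDP, for any dimension, any spin and any temperature, including zero. The approach of \cite{OgR11} uses asymptotic decoupling, which is checked there for quantum Gibbs states in dimension one and at high temperature.

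\medskip

\noindent\textbf{Scale invariant fields.} Let $\sigma$ be a real field satisfying \RP{} such that $\m_{\Lambda(n)}$ has the law of $n^{-\Delta}\sigma(0)$ for all $n$, with $\Delta>0$. Suppose that $\PP(\sigma(0)>x)>0$ for some $x>0$. Theorem \ref{thA} with $C=(x,\infty)$ and monotonicity in $t$ show that $t^{-d/\Delta}\log\PP(\sigma(0)>t)$ has a finite limit as $t\to\infty$. For the planar Ising magnetization field, $d/\Delta=16$, and such a limit is known to exist and to be nonzero \cite{CGN16}.

\section{Back to the hypotheses}\label{stools}

In the first two subsections, $\eta$ is a field satisfying \RP, with values in any measurable space.

\subsection{Transfer operators}

Fix a direction $i$. A \emph{layer function} is a bounded nonnegative local function $g$ of the sites with $z_i=0$. Its translate to the layer $z_i=k$ is written $g^{(k)}$.

\begin{Pro}\label{transfer}
There are a real Hilbert space, a unit vector $\Omega$ and, for each layer function $g$, a self-adjoint operator $T_g$ with $\|T_g\|\le\|g\|_\infty$, such that
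$$
\EE\prod_{k=0}^{\ell-1}g_k^{(k)}=\langle\Omega,T_{g_0}\cdots T_{g_{\ell-1}}\Omega\rangle,\qquad
\|T_g\|=\lim_{N\to\infty}\|T_g^N\Omega\|^{1/N}.
$$
Assume \ERG{i}. Then $\eta$ is mixing in direction $i$. Moreover, if layer functions $g_n\le1$ tend to $1$ in probability, the projection $\Pi$ onto $\Omega$ lies in the strong closure of $\{T_{g_n}^G\,;\,n,G\ge1\}$.
\end{Pro}

\dem On the bounded local functions of the half-space $z_i\ge0$, consider the form $\langle F,F'\rangle=\EE(F(\eta\circ\theta_i)F'(\eta))$. It is symmetric and nonnegative, and $\|F\|\le\|F\|_{L^2}$. Put $\Omega=1$ and $T_gF(\eta)=g(\eta)F(\eta(\cdot+e_i))$. The first formula is immediate, and $T_g$ is symmetric because the law of $\eta$ is invariant under $z_i\mapsto-z_i$. If $N$ is a power of $2$, repeated use of the Cauchy--Schwarz inequality gives
$$
\|T_gF\|\le\|F\|^{1-1/N}\|T_g^NF\|^{1/N}.
$$
Since $g\ge0$, we have $\|T_g^NF\|\le\|F\|_\infty\|T_g^N\Omega\|$. Hence
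$$
\|T_gF\|\le\|F\|\,\sup_N\|T_g^N\Omega\|^{1/N}\le\|F\|\,\|g\|_\infty,
$$
and $T_g$ extends to the separated completion. Jensen's inequality for the spectral measure of $\Omega$ gives
\begin{equation}\label{mono}
\langle\Omega,T_g^\ell\Omega\rangle^{1/\ell}\le\langle\Omega,T_g^{\ell'}\Omega\rangle^{1/\ell'}\qquad(1\le\ell\le\ell',\ \ell'\text{ even}),
\end{equation}
and the formula for $\|T_g\|$ follows.

The positive contractions $T_1^{2N}$ decrease, so they converge strongly. Under \ERG{i}, the Cesàro means of $\langle F,T_1^{2N}F'\rangle$ tend to $\EE(F)\EE(F')$, so the limit is $\Pi$. As $T_1\Pi=\Pi$, we get $T_1^G\to\Pi$, which implies mixing. Finally $T_{g_n}\to T_1$ strongly, because these are contractions and $\|(T_{g_n}-T_1)F\|\le\|F\|_\infty\|g_n-1\|_{L^2}$.\qed

\subsection{Chessboard estimate}

For a bounded measurable $f\ge0$ on the state space, put
$$
\zeta(f)=\sup_R\Big(\EE\prod_{z\in R}f(\eta(z))\Big)^{1/|R|},
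$$
where $R$ runs over the finite rectangles. By \eqref{mono}, applied in each direction, the quantity in the supremum does not decrease when $R$ is replaced by a larger cube of even side. So $\zeta(f)$ is its limit along these cubes, and
\begin{equation}\label{copy}
\EE\prod_{z\in\Lambda(k)}f(\eta(z))\ge\big(\EE f(\eta(0))\big)^{k^d}\qquad(k\text{ even}).
\end{equation}

\begin{Pro}\label{chess}
For every finite set $S$ and all bounded measurable functions $f_z\ge0$,
$$
\EE\prod_{z\in S}f_z(\eta(z))\le\prod_{z\in S}\zeta(f_z).
$$
\end{Pro}

\dem Since $\zeta(1)=1$, we may assume that $S$ is a rectangle. We prove the inequality when $f_z$ depends only on $(z_{i+1},\dots,z_d)$, by downward induction on $i$. For $i=d$ it is the definition of $\zeta$. To pass from $i$ to $i-1$, cut $S$ into layers in direction $i$, with layer functions $g_k$. The expectation is at most $\prod_k\|T_{g_k}\|$, and the induction hypothesis applies to each $\langle\Omega,T_{g_k}^{2N}\Omega\rangle$.\qed

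\subsection{Block fields}\label{sblock}

Let $\sigma$ satisfy \RP{} and let $m\ge1$. The \emph{blocks} are the cubes $mz+\Lambda(m)$, and the \emph{block field} is
$$
\eta(z)=(\sigma(mz+y))_{y\in\Lambda(m)}.
$$
We equip $X^{\Lambda(m)}$ with the $\sigma$-field of those Borel sets which are invariant under permutations of the coordinates. The map $\theta_i$ sends the block of $z$ onto the block of $\theta_iz$, so $\eta$ satisfies \RP. If $\sigma$ satisfies \ERG{i}, it is mixing in direction $i$, so $\eta$ satisfies \ERG{i} too. We write $\PP(A)$ for $\PP(\eta(0)\in A)$.

For $K\in\mathcal K$, let $B(K)=K^{\Lambda(m)}$. For a compact convex set $Q\subset K$, let $A(Q,K)$ be the set of elements of $B(K)$ whose mean lies in $Q$. If $C$ is open and convex and $t<m^{-d}\log\mu_m(C)$, tightness provides such $Q$ and $K$ with
\begin{equation}\label{sample}
Q\subset C,\qquad\PP\big(A(Q,K)\big)\ge e^{m^dt}.
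\end{equation}
The set $K$ may be enlarged at will.

We shall also use the following observation. Let $S'\subset S$ with $\m_{S'}\in Q\subset K$. Let $S_1,\dots,S_l$ be disjoint subsets of $S\setminus S'$. Suppose that $\sigma(z)\in K_i\in\mathcal K$ on $S_i$, and $\sigma(z)\in K$ on the rest of $S\setminus S'$. Since $|S|(\m_S-\m_{S'})=\sum_{z\in S\setminus S'}(\sigma(z)-\m_{S'})$, we have
\begin{equation}\label{average}
\m_S\in Q+2\,\frac{|S\setminus S'|}{|S|}\,K+\sum_i\frac{|S_i|}{|S|}\,K_i.
\end{equation}

\section{Proof of the main results}

Throughout this section $\sigma$ satisfies \RP. We use the three lemmas of Section \ref{sapp}.

\subsection{Entropy}

We prove the first item of Theorem \ref{thA}. Let $C$ be open and convex, $m\ge1$ and $t<m^{-d}\log\mu_m(C)$. Take $Q$ and $K$ as in \eqref{sample}, then $\eps>0$ such that the compact set $Q'=Q+\eps K$ lies in $C$. Let $k$ be the least even integer with $km\ge n$. By \eqref{copy}, the event that $\eta(z)\in A(Q,K)$ for all $z\in\Lambda(k)$ has probability at least $e^{(km)^dt}$. On this event, apply \eqref{average} with $S=\Lambda(n)$ and $S'$ the union of the blocks contained in $S$. It gives $\m_{\Lambda(n)}\in Q'$ for large $n$. Thus
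\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1{n^d}\log\mu_n(Q')\ge t.
\end{equation}
As $m$ and $t$ are arbitrary, $n^{-d}\log\mu_n(C)$ converges to its supremum. So $s=\overline s$ and the weak LDP holds. By \eqref{lower} and \eqref{varadhan} with $\lambda=0$, we have $\sup_Cs\ge t$. The limit is therefore at most $\sup_Cs$, and it is at least $\sup_Cs$ by the definition of $s$.\qed

\medskip

\noindent\textbf{Remark:} The sites of $\Lambda(n)$ in incomplete blocks are controlled by the same event as the others. This is why no local control is needed.

\begin{Pro}\label{concave}
If \ERG{i} holds for some $i$, then $s$ is concave.
\end{Pro}

\dem We may take $i=1$. By upper semicontinuity, it is enough to prove midpoint concavity. Let $x_1,x_2\in X$, let $t_j<s(x_j)$ be real numbers, and let $U$ be an open convex neighbourhood of $0$. Put $C_j=x_j+U$ and $C=\frac12(x_1+x_2)+U$. For $m$ large, \eqref{sample} gives events $A_j=A(Q_j,K)$ with $Q_j\subset C_j$ and $\PP(A_j)\ge e^{m^dt_j}$. Put $Q=\frac12(Q_1+Q_2)$, and take any $\eps\in(0,1)$ with $Q+3\eps K\subset C$.

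Let $a_j$ be the transfer operator, in direction $1$, of the layer function $1_{A_j}(\eta(0))$. Then $\|a_j\|\ge\PP(A_j)$. Apply the gluing lemma \ref{glue} to $a_1,a_2$ and to the powers of the transfer operators of the functions $1_{B(K')}(\eta(0))$, $K'\in\mathcal K$. Its hypotheses hold by Proposition \ref{transfer}. We obtain $K'$, an integer $G$ and, for every large $N$, integers $N_1,N_2\in[N,(1+\eps)N]$ with the following property. The probability of seeing, along the first axis, $2N_1$ blocks in $A_1$, then $G$ blocks in $B(K')$, then $2N_2$ blocks in $A_2$, is at least
$$
\pi_N=\exp\big(-\eps N+2(1+\eps)Nm^d(t_1+t_2)\big).
$$
Here we used $t_j<0$. Repeat this row $4N$ times in each of the other directions. By \eqref{mono}, the resulting event has probability at least $\pi_N^{(4N)^{d-1}}$.

The cube $S=\Lambda(4Nm)$ consists of $4N$ layers of blocks in direction $1$. Let $S'$ be the union of its first $4N-2N_1-G$ layers and of as many last layers. On our event, the former are in $A_1$ and the latter in $A_2$, so $\m_{S'}\in Q$. Also $|S\setminus S'|/|S|\le\eps+G/(2N)$. By \eqref{average},
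$$
\m_S\in Q+\Big(2\eps+\frac GN\Big)K+\frac G{4N}K',
$$
and this set lies in $C$ for large $N$. Consequently
$$
\lim_{n\to\infty}\frac1{n^d}\log\mu_n(C)\ge\frac{1+\eps}2(t_1+t_2)-\eps.
$$
Let $\eps\to0$ and $t_j\to s(x_j)$, then take the infimum over $U$.\qed

\subsection{Pressure}

Put $\tilde p(\lambda)=\sup_x(\langle\lambda|x\rangle+s(x))$. Restrict the integral defining $p(\lambda)$ to the open half-space $\{\lambda>\langle\lambda|x\rangle-\eps\}$, where $x\in X$ and $\eps>0$ are arbitrary. This shows that the corresponding lower limit is at least $\tilde p(\lambda)$.

Conversely, let $K\in\mathcal K$ and $f=e^\lambda1_K$. If $\sigma(z)\in K$ throughout $\Lambda(n)$, then $\m_{\Lambda(n)}\in K$. Since $\zeta(f)$ is a limit along cubes, \eqref{varadhan} gives $\log\zeta(f)\le\tilde p(\lambda)$. Proposition \ref{chess} and monotone convergence in $K$ now yield
\begin{equation}\label{laplace}
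\log\EE\exp\sum_{z\in S}\langle\lambda_z|\sigma(z)\rangle\le\sum_{z\in S}\tilde p(\lambda_z)
\end{equation}
for every finite $S$ and all $\lambda_z\in X^*$. The case $S=\Lambda(n)$, $\lambda_z=\lambda$ completes the proof of the second item of Theorem \ref{thA}.\qed

\subsection{Pressure and entropy}

Assume \ERG{i} for some $i$. The function $-s$ is convex and lower semicontinuous, and it is proper because $\sup_Xs=0$. Its conjugate is $p$, so the Fenchel--Moreau theorem gives $s=-p^*$.

Let $Q_k\subset C_k$ be nonempty compact convex sets. If $p(\lambda_k)<\infty$ for each $k$, Chebyshev's inequality and \eqref{laplace} give
$$
\log\PP\big(\forall k\quad\m_{S_k}\in Q_k\big)\le\sum_k|S_k|\max_{x\in Q_k}\big(p(\lambda_k)-\langle\lambda_k|x\rangle\big).
$$
The function $p(\lambda)-\langle\lambda|x\rangle$ is convex in $\lambda\in\{p<\infty\}$, and is affine and continuous in $x$ on the compact convex set $Q_k$. By the minimax theorem \cite{Fan53}, the infimum in $\lambda_k$ and the maximum in $x$ can be exchanged. This gives the bound $\sum_k|S_k|\sup_{Q_k}s$. By tightness, we can make each $\PP(\m_{S_k}\in C_k\setminus Q_k)$ arbitrarily small. This proves \eqref{convexbound}, and Theorem \ref{thA}.\qed

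\subsection{Sharpness of the chessboard estimate}\label{ssharp}

A \emph{word} is a finite nonempty sequence $w=w(0)\dots w(|w|-1)$ of letters from $\{0,1,\dots,r\}$. The \emph{frequency} of a letter is its number of occurrences divided by $|w|$, and $j^N$ is the letter $j$ repeated $N$ times. To compare $w$ with the words $1^N2^N\cdots r^N$, put
$$
\err_r(w)=\text{Lebesgue measure of }\big\{u\in[0,1)\,;\,w(\lfloor u|w|\rfloor)\ne\lfloor ur\rfloor+1\big\}.
$$
Suppose that $w$ contains, in this order, disjoint segments $v_1,\dots,v_r$ of length at least $L$, and that $j$ has frequency at least $1-\kappa$ in $v_j$. Write $|w|=rL+e$. After rescaling, $v_j$ covers the interval $[\frac{j-1}r,\frac jr]$ except for a length at most $e/|w|$ at each end. Hence
\begin{equation}\label{err}
\err_r(w)\le\kappa+2re/|w|.
\end{equation}

Fix a block field $\eta$, an even integer $r$, and events $A_\jj$ of positive probability indexed by $\jj\in\{1,\dots,r\}^d$. Put $f_\jj=1_{A_\jj}/\zeta(1_{A_\jj})$. The letter $0$ will mark the junctions between these events. Given $K_1,\dots,K_d\in\mathcal K$ and an index $\jj\in\{0,\dots,r\}^d$ whose first zero coordinate is $j_i$, put $A_\jj=B(K_i)$ and $f_\jj=1_{A_\jj}$.

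A family of words $\ww=(w_1,\dots,w_d)$ gives the label $\ww(z)=(w_1(z_1),\dots,w_d(z_d))$ to each point $z$ of the rectangle $R(\ww)=\prod_i[0,|w_i|)\cap\Z^d$. Its \emph{defect} is
$$
D(\ww)=-\frac1{|R(\ww)|}\log\EE\prod_{z\in R(\ww)}f_{\ww(z)}(\eta(z)).
$$
Since $\zeta(f_\jj)\le1$ for all $\jj$, the chessboard estimate says that $D(\ww)\ge0$.

\begin{Pro}\label{sharp}
Assume \ERG{i} for every $i$. Assume also that \textup{(a)} for $2\le i\le d$, the family $(A_\jj)_{\jj\in\{1,\dots,r\}^d}$ is invariant under $j_i\mapsto r+1-j_i$, or that \textup{(b)} $\sigma$ satisfies \MK. Let $0<\eps\le1/(2r)$ and let $U$ be a convex neighbourhood of $0$ in $X$. There are $K_i\in\mathcal K$ and $\rho_i>0$ with $\rho_iK_i\subset U$, such that for every large $M$ there is a family $\ww$ with $D(\ww)\le\eps$ and, for each $i$,
\begin{equation}\label{goodword}
M\le|w_i|\le(1+\eps)M,\qquad\err_r(w_i)\le\eps,\qquad0\text{ has frequency at most }\rho_i\text{ in }w_i.
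\end{equation}
\end{Pro}

\dem Let $c=c(r/2,1/(2r),\eps)\ge1$ be the constant of the inflation lemma \ref{inflate}. Choose $\delta\in(0,\eps/(4r)]$ with $(d+1)c^{d-1}\delta\le\eps$. We first build the pattern in a very elongated rectangle, and then stretch its short sides.

\medskip

\emph{First step.} Choose an even $n_0$ so large that
$$
D_d:=\sum_{\jj\in\{1,\dots,r\}^d}D(j_1^{n_0},\dots,j_d^{n_0})\le\delta.
$$
We construct $K_i$, $\rho_i$ and $w_i$ for $i=d,d-1,\dots,1$, in such a way that the quantities
$$
D_i=\sum_{(j_1,\dots,j_i)\in\{1,\dots,r\}^i}D(j_1^{n_0},\dots,j_i^{n_0},w_{i+1},\dots,w_d)
$$
satisfy $D_{i-1}\le D_i+\delta$. Note that $D_i$ does not involve $K_1,\dots,K_i$.

Suppose that the directions after $i$ have been treated. The rectangles appearing in $D_i$ have a common cross-section in direction $i$, of cardinality $L=n_0^{i-1}\prod_{l>i}|w_l|$. For $\kk\in\{1,\dots,r\}^{i-1}$ and $1\le j\le r$, let $a_j^\kk$ be the transfer operator in direction $i$ of one layer of the family
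$$
\ww^{\kk,j}=(k_1^{n_0},\dots,k_{i-1}^{n_0},j^{n_0},w_{i+1},\dots,w_d).
$$
Since $\|a_j^\kk\|^{n_0}\ge\langle\Omega,(a_j^\kk)^{n_0}\Omega\rangle$, we have $\|a_j^\kk\|\ge\exp(-LD(\ww^{\kk,j}))$. We need one word that suits every $\kk$, so we consider the tensor products $a_j=\bigotimes_\kk a_j^\kk$ and the vector $\bigotimes_\kk\Omega$. Defects are nonnegative, so $\|a_j\|\ge e^{-LD_i}$.

Let $g_K$ be the indicator that all the blocks of the cross-section are in $B(K)$. By Proposition \ref{transfer}, the gluing lemma \ref{glue} applies to the $a_j$ and to the contractions $\bigotimes_\kk T_{g_K}^G$. Used with parameter $\delta$, it gives $K=K_i$, an integer $G$ and, for every large $N$, a word
$$
w_i=1^{2N_1}\,0^G\,2^{2N_2}\,0^G\cdots0^G\,r^{2N_r},\qquad N\le N_j\le(1+\delta)N.
$$
The matrix element in that lemma is the product, over $\kk$, of the expectations which occur in $D_{i-1}$. Therefore
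$$
\exp\big(-L|w_i|D_{i-1}\big)\ge e^{-\delta N}\prod_j\|a_j\|^{2N_j}\ge\exp\big(-\delta N-L|w_i|D_i\big),
$$
and $D_{i-1}\le D_i+\delta$. Now choose $\rho_i$ with $\rho_iK_i\subset U$. By \eqref{err}, $\err_r(w_i)\le2r\delta+rG/N$, so the last two conditions of \eqref{goodword} hold for large $N$. For $i\ge2$ we fix one such $N$. For $i=1$ we take $N=\lceil M/(2r)\rceil$, and then $w_1$ satisfies all of \eqref{goodword} for large $M$.

We now have $D(\ww)=D_0\le(d+1)\delta$. The $K_i$, the $\rho_i$ and the words $w_2,\dots,w_d$ do not depend on $M$.

\medskip

\emph{Second step.} For $i=2,\dots,d$ in turn, we keep the other words fixed and replace $w_i$ by a word satisfying \eqref{goodword}. We show that this can be done while multiplying the defect by at most $c$, which ends the proof. Let $g_j$ be the layer function in direction $i$ associated with the letter $j\in\{0,\dots,r\}$, and put $L=\prod_{l\ne i}|w_l|$.

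In case (a), the operators $a_j=T_{g_j}$ are contractions by Propositions \ref{transfer} and \ref{chess}, and $a_j=a_{r+1-j}$ for $j\ge1$. Let $w$ be obtained from $w_i$ by changing each letter $j>r/2$ into $r+1-j$. Each of the letters $1,\dots,r/2$ has frequency at least $1/(2r)$ in $w$. With the notation of Lemma \ref{inflate},
$$
\|a_w\Omega\|\ge\langle\Omega,a_w\Omega\rangle=e^{-LD(\ww)|w|}.
$$
As soon as $M\ge2c|w|$, that lemma gives a word $v$ such that $M\le2|v|\le(1+\eps)M$, $\err_{r/2}(v)\le\eps$, the frequency of $0$ in $v$ is at most $\rho_i$, and
$$
\|a_v\Omega\|\ge e^{-cLD(\ww)|v|}.
$$
The new $w_i$ is $v$ followed by its reversal, in which each letter $j\ge1$ is changed into $r+1-j$. It satisfies \eqref{goodword}, and the new expectation is $\|a_v\Omega\|^2$. The defect has been multiplied by at most $c$.

In case (b), let $Y_k$ be the restriction of $\phi$ to $\{z_i=mk\}$, and let $\pi$ be its law. The function $g_j$ depends on $\phi$ in the slab $0\le z_i\le m$, and is invariant under $z_i\mapsto m-z_i$. So the measure
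$$
\beta_j(dx,dy)=\EE\big(g_j\,;\,Y_0\in dx,\ Y_1\in dy\big)
$$
is symmetric, and its marginals are at most $\|g_j\|_\infty\pi$. Let $b_j$ be the associated operator on $L^2(\pi)$. By the Markov property, the expectation defining $D(\ww)$ equals $\langle1,b_{w_i(|w_i|-1)}\cdots b_{w_i(0)}1\rangle$. Repeat each letter of $w_i$ exactly $N$ times, where $N$ is the least odd integer with $N|w_i|\ge M$. This changes neither $\err_r$ nor the frequencies, so \eqref{goodword} holds for large $M$. By the folding lemma \ref{fold}, the defect does not increase.\qed

\medskip

\noindent\textbf{Remark:} Ergodicity is used only in the first step, where the cross-sections do not depend on $M$. The estimates of the second step are uniform in the cross-section. This is why no rate of mixing is needed.

\subsection{Decoupling}

We prove Theorem \ref{thB}. Since $|V_k(n)|\sim n^d|V_k|$, the upper bound follows from \eqref{convexbound}. For the lower bound we let $n\to\infty$ through the real numbers, so that we may assume by scaling that all the $V_k$ lie in $(-1,1)^d$. We may also assume that each $\sup_{C_k}s$ is finite. Fix $t_k<\sup_{C_k}s$ and $\gamma>0$.

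By Theorem \ref{thA} and \eqref{sample}, there are $m$, $K\in\mathcal K$ and compact convex sets $Q_k\subset C_k\cap K$ such that
$$
\PP\big(A(Q_k,K)\big)\ge e^{m^dt_k},\qquad\PP\big(B(K)\big)\ge e^{-\gamma}.
$$
Put $c_1=2\cdot6^d/\min_k|V_k|$. Choose $\rho\in(0,1)$ and a convex neighbourhood $U$ of $0$ such that, for all $k$,
$$
Q_k+2\rho K+dc_1U\subset C_k.
$$
Cut $[-1,1]^d$ into $r^d$ equal closed cubes $\Gamma_\jj$, indexed in the natural order. Take $r$ even and so large that, for each $k$, the cubes contained in $V_k$ fill a proportion at least $1-\rho/2$ of it. Put $A_\jj=A(Q_k,K)$ if $\Gamma_\jj\subset V_k$, and $A_\jj=B(K)$ for the remaining cubes. In case (a), this family has the symmetry required in Proposition \ref{sharp}.

Apply that proposition with a small $\eps$ and $M=\lceil(2n+2)/m\rceil$. For large $n$ we have $mM\le3n$ and $|R(\ww)|\le(6n/m)^d$. Let $\mathcal E$ be the event that $\eta(z)\in A_{\ww(z)}$ for all $z\in R(\ww)$. By stationarity, we may translate the blocks so that their union has its corner at $-\lceil n\rceil(1,\dots,1)$. They then cover every $V_k(n)$. Call a block \emph{misplaced} unless its label $\jj$ has no zero coordinate and the block lies in $n\Gamma_\jj$. By the first two conditions of \eqref{goodword}, for large $n$ there are at most $c_2\eps(n/m)^d$ misplaced blocks, where $c_2$ depends only on $r$ and $d$.

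Let $S=V_k(n)$. Let $S'$ be the union of the blocks which are not misplaced and whose label $\jj$ satisfies $\Gamma_\jj\subset V_k$. If $\eps$ is small and $n$ is large, then $|S\setminus S'|\le\rho|S|$. The blocks whose label has its first zero in position $i$ contain at most $\rho_i(6n)^d\le c_1\rho_i|S|$ sites. So on $\mathcal E$, by \eqref{average},
$$
\m_{V_k(n)}\in Q_k+2\rho K+c_1\sum_i\rho_iK_i\subset C_k.
$$

It remains to bound $\PP(\mathcal E)$. Since $D(\ww)\le\eps$ and $\zeta(1_A)\ge\PP(A)$,
$$
\log\PP(\mathcal E)\ge-\eps|R(\ww)|+\sum_z\log\PP(A_{\ww(z)}),
$$
where the sum is over the $z\in R(\ww)$ whose label has no zero coordinate. At most $(|V_k|+c_2\eps+o(1))(n/m)^d$ blocks have a label $\jj$ with $\Gamma_\jj\subset V_k$. As $t_k<0$,
$$
\liminf_{n\to\infty}\frac1{n^d}\log\PP(\mathcal E)\ge\sum_k(|V_k|+c_2\eps)\,t_k-6^d(\eps+\gamma).
$$
Let $\eps\to0$, then $\gamma\to0$ and $t_k\to\sup_{C_k}s$.\qed

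\subsection{Empirical field}

We prove Corollary \ref{corC}. Let $f:E^{\Z^d}\to\R^k$ be continuous and depend only on the sites of $[-l,l]^d$. Put
$$
\bar f_z=2^{-d}\sum_\iota f\big((\omega(z+\iota y))_y\big),\qquad\xi_n=\int f\,dR_n=\frac1{n^d}\sum_{z\in\Lambda(n)}\bar f_z.
$$
Let $\sigma_m(z)=m^{-d}\sum_y\bar f_y$, where the sum is over the $y$ such that the lattice cube $y+[-l,l]^d$ lies in $mz+\Lambda(m)$. Changing $\omega$ into $\omega\circ\theta_i$ changes $\sigma_m$ into $\sigma_m\circ\theta_i$. As in Section \ref{sblock}, $\sigma_m$ inherits \RP{} from $\omega$, and also \ERG{i} when it holds. Let $s_m$ be its entropy.

Given $\rho>0$, choose $m$ so large that, for all large $n$, the mean of $\sigma_m$ over $\Lambda(\lfloor n/m\rfloor)$ is always within $\rho$ of $\xi_n$. By Theorem \ref{thA},
$$
\limsup_{n\to\infty}\frac1{n^d}\log\PP(|\xi_n-x|<\rho)\le\frac1{m^d}\sup_{|y-x|<2\rho}s_m(y)\le\liminf_{n\to\infty}\frac1{n^d}\log\PP(|\xi_n-x|<3\rho).
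$$
Letting $\rho\to0$, we see that the entropy $s_f$ of $(\xi_n)$ equals its upper entropy, and is the pointwise limit of the middle term. Under \ERG{i} that term is concave in $x$, hence so is $s_f$.

The sets $\{\nu\,;\,|\int f\,d\nu-x|<\rho\}$ form a base of the weak topology. So the entropy and the upper entropy of $(R_n)$ at $\nu$ both equal $\inf_fs_f(\int f\,d\nu)$, which is concave in $\nu$ under \ERG{i}. The space is compact, so the LDP is full.\qed

\section{Appendix: three lemmas on products of operators}\label{sapp}

\subsection{Gluing}

The first lemma joins the tops of several spectra by a junction which does not depend on the lengths joined. Its proof uses polynomials without terms of low degree, the incomplete polynomials of approximation theory \cite{Lor77}.

\begin{Le}[Gluing]\label{glue}
Let $\Omega$ be a unit vector of a Hilbert space. Let $a_1,\dots,a_r$ be nonzero bounded self-adjoint operators with $\|a_j\|=\lim_N\|a_j^N\Omega\|^{1/N}$. Let $\mathcal J$ be a family of contractions whose strong closure contains the projection $\Pi$ onto $\Omega$. For every $\eps>0$ there is $J\in\mathcal J$ such that, for every large $N$, there are integers $N_j\in[N,(1+\eps)N]$ with
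$$
\big|\langle\Omega,a_1^{2N_1}Ja_2^{2N_2}J\cdots Ja_r^{2N_r}\Omega\rangle\big|\ge e^{-\eps N}\prod_{j=1}^r\|a_j\|^{2N_j}.
$$
\end{Le}

\dem Put $b_j=a_j^2/\|a_j\|^2$. The spectrum of $b_j$ lies in $[0,1]$, and $1$ belongs to the support of the spectral measure of $\Omega$. Choose $\gamma\in(0,\min(\eps,1))$ so small that $\kappa=\gamma^{-\gamma}(1+2\gamma)^2$ satisfies $\kappa^r<e^\eps$. With $N'=\lfloor(1+\gamma)N\rfloor$, define
$$
\chi_N(u)=\sum_{k=N}^{N'}\binom{N'}ku^k(1-u)^{N'-k}.
$$
This polynomial contains only the powers $u^N,\dots,u^{N'}$. The sum of the absolute values of its coefficients is at most
$$
\sum_{l\le\gamma N}\binom{N'}l2^l\le\gamma^{-\gamma N}(1+2\gamma)^{N'}\le\kappa^N.
$$
On $[0,1]$, $\chi_N$ is a binomial tail probability. It takes values in $[0,1]$ and converges pointwise to the function $\chi$ which equals $0$, $1/2$ or $1$ according as $u$ is smaller than, equal to or larger than $1/(1+\gamma)$. Hence $\chi_N(b_j)\to\chi(b_j)$ strongly, and $\langle\Omega,\chi(b_j)\Omega\rangle>0$.

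The number $\langle\Omega,\chi(b_1)J\cdots J\chi(b_r)\Omega\rangle$ depends continuously on the contraction $J$ for the strong topology, and it is positive for $J=\Pi$. Fix $J\in\mathcal J$ for which it has a positive value $2\tau$. For large $N$,
$$
\langle\Omega,\chi_N(b_1)J\cdots J\chi_N(b_r)\Omega\rangle\ge\tau.
$$
Expanding the polynomials, we find $N_j\in[N,N']$ with $|\langle\Omega,b_1^{N_1}J\cdots Jb_r^{N_r}\Omega\rangle|\ge\tau\kappa^{-rN}$. This is at least $e^{-\eps N}$ for large $N$.\qed

\subsection{Inflation}

In Lemma \ref{glue}, the threshold for $N$ depends on the operators. The next lemma is uniform in them, but it bounds a norm instead of a matrix element. This is the source of the symmetry in case (a). Words are as in Section \ref{ssharp}. We put $a_w=a_{w(|w|-1)}\cdots a_{w(0)}$, so that the first letter acts first, and we write $\bar w$ for the reversal of $w$.

\begin{Le}[Inflation]\label{inflate}
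For $r\ge1$ and $\alpha,\eps\in(0,1]$, there is $c=c(r,\alpha,\eps)\ge1$ with the following property. Let $a_0,\dots,a_r$ be self-adjoint contractions, $\Omega$ a unit vector and $\delta\ge0$. Let $w$ be a word in which each of the letters $1,\dots,r$ has frequency at least $\alpha$, and suppose that $\|a_w\Omega\|\ge e^{-\delta|w|}$. Then, for every real $M\ge c|w|$, there is a word $v$ such that
$$
M\le|v|\le(1+\eps)M,\qquad\err_r(v)\le\eps,\qquad\|a_v\Omega\|\ge e^{-c\delta|v|},
$$
and the frequency of $0$ in $v$ is at most its frequency in $w$.
\end{Le}

\dem For a bounded operator $a$ and a vector $x$ with $ax\ne0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac{\|a^*ax\|}{\|ax\|}\ge\frac{\|ax\|}{\|x\|}.
\end{equation}
Call a pair $(x,w)$, with $x\ne0$, \emph{$(\alpha,\delta)$-good} if each of the letters $1,\dots,r$ has frequency at least $\alpha$ in $w$ and $\|a_wx\|\ge e^{-\delta|w|}\|x\|$. Since $a_{\bar w}=a_w^*$, the pair $(a_wx,\bar w)$ is then $(\alpha,\delta)$-good too, by \eqref{cs}.

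Fix an integer $k\ge2/\eps$. Let $(x,w)$ be $(\alpha,\delta)$-good and let $1\le j\le r$. We construct a word $w'$, made mostly of the letter $j$, which still contains the other letters. Apply to $x$ the letters of $w\bar w$ one at a time. Each multiplies the norm by a factor at most $1$, and the product of the factors along $\bar w$ is at least $e^{-\delta|w|}$. The letter $j$ occurs at least $\alpha|w|$ times in $\bar w$, so one of these occurrences has a factor at least $e^{-\delta/\alpha}$. Let $u$ be the part of $w\bar w$ which precedes it. Then $|w|\le|u|<2|w|$ and $\|a_ux\|\ge e^{-2\delta|u|}\|x\|$. Put
$$
w'=u\,j^{k|u|}.
$$
By \eqref{cs} with $a=a_j$, each of the last $k|u|$ letters has a factor at least $e^{-\delta/\alpha}$. Therefore
\begin{itemize}
\item $(x,w')$ is $\big(\alpha/(2k+2),\,2\delta/\alpha\big)$-good, and $|w'|\le(2k+2)|w|$;
\item the frequency of $j$ in $w'$ is at least $1-\eps/2$;
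\item the frequency of $0$ in $w'$ is at most $2/(k+1)\le1$ times its frequency in $w$.
\end{itemize}

Starting from $(\Omega,w)$, we perform stages $j=1,\dots,r$. At stage $j$ we form the word $w'$ from the current pair and the letter $j$. We then apply $w',\bar w',w',\bar w',\dots$ to the current vector, and stop after the first whole word at which this stage has used at least $M/r$ letters. The vector obtained and the word which would have come next form the new current pair. It is good with the same parameters as $(x,w')$.

Let $v$ be the concatenation of all the words applied. The parameters have changed $r$ times, so $\|a_v\Omega\|\ge e^{-c\delta|v|}$ with $c$ depending only on $r$, $\alpha$ and $k$. The frequency of $0$ has not increased. Finally $|v|=M+e$ with $0\le e\le r(2k+2)^r|w|$, and \eqref{err} gives $\err_r(v)\le\eps/2+2re/M$. Enlarging $c$ gives the remaining claims.\qed

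\subsection{Folding}

For operators which preserve positivity, matrix elements can be stretched directly. For $\ell=1$, the next lemma is a form of the Blakley--Roy inequality \cite{BlR65}. The idea of the proof, running a conditioned chain forwards and backwards, is taken from Sa\u{g}lam \cite{Sag18}, who treats the powers of a single matrix.

\begin{Le}[Folding]\label{fold}
Let $(Y,\pi)$ be a probability space. Let $\beta_1,\dots,\beta_\ell$ be symmetric nonnegative measures on $Y\times Y$ whose marginals are bounded by a multiple of $\pi$. Define $b_k$ on $L^2(\pi)$ by $\langle h',b_kh\rangle=\int h(x)h'(y)\,\beta_k(dx,dy)$. Then, for every odd $N$,
$$
\langle1,b_\ell^N\cdots b_1^N1\rangle\ge\langle1,b_\ell\cdots b_11\rangle^N.
$$
\end{Le}

\dem We may assume that $Z=\langle1,b_\ell\cdots b_11\rangle$ is positive. The functions $u_k=b_k\cdots b_11$ and $v_k=b_{k+1}\cdots b_\ell1$ are bounded and nonnegative, with $u_0=v_\ell=1$. The probability $Z^{-1}u_{k-1}(x)v_k(y)\beta_k(dx,dy)$ has marginals $\pi_{k-1}$ and $\pi_k$, where $\pi_k=Z^{-1}u_kv_k\pi$. For bounded $h\ge0$, put $L_k(h)=\int\log h\,d\pi_k$. Both $L_k(u_k)$ and $L_k(v_k)$ are finite.

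Under the above probability, the conditional expectation of $h(x)/u_{k-1}(x)$ given $y$ is at most $b_kh(y)/u_k(y)$. Jensen's inequality gives the first of the following bounds, and the second is obtained in the same way by conditioning on $x$:
\begin{align*}
L_k(b_kh)&\ge L_{k-1}(h)+L_k(u_k)-L_{k-1}(u_{k-1}),\\
L_{k-1}(b_kh)&\ge L_k(h)+L_{k-1}(v_{k-1})-L_k(v_k).
\end{align*}
Let $H=b_\ell^N\cdots b_1^N1$. For each $k$, use these bounds alternately, the first $(N+1)/2$ times and the second $(N-1)/2$ times. The sums over $k$ telescope, and
$$
L_\ell(H)\ge\frac{N+1}2L_\ell(u_\ell)+\frac{N-1}2L_0(v_0).
$$
The numbers $L_\ell(u_\ell)-\log Z$ and $L_0(v_0)-\log Z$ are the relative entropies of $\pi_\ell$ and $\pi_0$ with respect to $\pi$, so they are nonnegative. Hence $L_\ell(H)-L_\ell(u_\ell)\ge(N-1)\log Z$, and
$$
\log\langle1,H\rangle\ge\log\int\frac{ZH}{u_\ell}\,d\pi_\ell\ge\log Z+L_\ell(H)-L_\ell(u_\ell)\ge N\log Z.
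$$
This is the claim.\qed

\section{Complements}\label{scompl}

\subsection{Full LDP}

A weak LDP is full as soon as $(\mu_n)$ is exponentially tight, for instance if $X=\R^k$ and $p$ is finite near $0$. For real fields satisfying \ERG{i}, no moment is needed, as in the i.i.d.\ case.

\begin{Pro}
Let $X=\R$, and assume \RP{} and \ERG{i} for some $i$. Then $\mu_n(F)\le2\exp(n^d\sup_Fs)$ for every closed set $F$ and every $n$.
\end{Pro}

\dem We may assume that $\sup_Fs<0$. Let $\sup_Fs<t<0$. The set $\{s\ge t\}$ is a nonempty closed interval disjoint from $F$. Its complement consists of at most two open half-lines, and each has $\mu_n$-measure at most $e^{n^dt}$ by Theorem \ref{thA}. Let $t$ decrease to $\sup_Fs$.\qed

\subsection{The role of ergodicity}

Let $d=2$ and let $(\xi_k)$, $(\xi'_k)$ be independent sequences of i.i.d.\ uniform signs. Consider the field
$$
\sigma(z)=(\xi_{z_1},\ \xi'_{z_2},\ \xi_{z_1}\xi'_{z_2}).
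$$
It is ergodic under $\Z^2$. It satisfies \RP, because its columns are i.i.d.\ given $\xi'$ and its rows are i.i.d.\ given $\xi$. Its mean over $\Lambda(n)$ has the form $(x,y,xy)$, and each possible value has probability at least $4^{-n}$. So $s$ is $0$ on the surface $\{(x,y,xy)\,;\,|x|,|y|\le1\}$ and $-\infty$ elsewhere, and is not concave. The same kind of product, and the same remedy of ergodicity along one axis, occur in the central limit theorem for fields of martingale differences \cite{Vol15}.

The field $\sigma(z)=\xi_{z_1}$ satisfies \RP{} and \ERG{1}, and $s=0$ on $[-1,1]$. Its means over the dilates of $(0,1)\times(-1,1)$ and of $(0,1)\times\{1<|u_2|<2\}$ are equal. So ergodicity along one axis is not enough in Theorem \ref{thB}.

\subsection{The role of symmetry}

The symmetrization in Corollary \ref{corC} cannot be removed, even for $d=1$. Let $(Y_z)_{z\in\Z}$ be the stationary chain on $\{0,1,2,\dots\}$ which moves up with probability $1/8$, moves down with probability $1/4$ when it can, and otherwise stays still. It is reversible for $\pi(k)=2^{-k-1}$ and mixing. Its holding probabilities exceed $1/2$, so its transition operator $P$ is positive on $L^2(\pi)$. The expectation in \RP{} has the form $\langle h,Ph\rangle$, so \RP{} holds.

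Let $H(k)$ be the number of integers smaller than $k$ in $\bigcup_{j\ge2}[j!,2\cdot j!)$, and put $\omega(z)=H(Y_z)\bmod3$. The increment $H(Y_{z+1})-H(Y_z)$ is a function of $(\omega(z),\omega(z+1))$, and its mean over $\Lambda(n)$ is $J_n=(H(Y_n)-H(Y_0))/n$. For $n=j!$, the path which starts at $n$ and always moves up gives $\PP(J_n=1)\ge16^{-n}/2$. For $n=4\cdot j!$, the event $J_n>1/2$ forces $H(Y_n)>2\cdot j!\ge H((j+1)!)$, so its probability is at most $2^{-(j+1)n/4}$. Thus $(J_n)$ satisfies no LDP, and neither does the unsymmetrized empirical field of $\omega$.

\medskip

We do not know whether Theorem \ref{thB} remains true for $d\ge2$ when both (a) and (b) are dropped.

\end{document}
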